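# Mass splitting from Newton's equations: the generalized Euler equations as a zero-temperature limit of molecular dynamics with band-limited forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friesecke recently asked whether the velocity distributions in Brenier's generalized Euler equations can be derived from a concrete microscopic model. We derive the variational principle itself from deterministic Newtonian dynamics in a box with mirror walls, with Gibbs initial data and a pair potential whose Fourier transform is smooth, nonnegative, positive at the origin and compactly supported. Take any volume-preserving map. In an iterated limit of low temperature, slow motion and large volume, Brenier's least action is the exponential cost for the particles to carry out this map, and the conditioned trajectories approach the set of Brenier's minimizers, velocities included. This holds at every sufficiently high fixed density in dimension $d\ge3$, with a generic external field that is sent to zero. It also holds in the mean-field limit in every dimension, with no field. For the map that turns the fluid upside down we obtain Brenier's arcsine law of velocities, and in the mean-field limit this needs no compact support.

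## 1. Introduction

According to Arnold [Ar66], an ideal incompressible fluid travels between two configurations along a geodesic of volume-preserving maps. Shortest geodesics need not exist. Brenier [Bre89] restored existence by letting each fluid particle spread over many paths, and the resulting variational problem is known as the *generalized Euler equations*. Friesecke [Fri26] showed that this mass splitting survives discretization in time and space. He ended by asking whether it is physical. Can its velocity distributions, which look nothing like Maxwellians, be obtained from molecular dynamics or kinetic theory, at least for a selection of solutions?

There are two obstacles:

- Derivations of fluid equations usually rest on regularity and stability of the limit. Brenier's minimizers have very little known regularity, and the kinetic equation they formally solve is ill-posed.
- Penalizing compression *adds* a positive term to the action. For particles that resist compression, Hamilton's principle *subtracts* this term. So penalized minimizers do not solve Newton's equations for such particles.

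In this paper we avoid both obstacles by minimizing the *energy* over exact Newtonian trajectories. This is what a Gibbs ensemble does at low temperature when it is conditioned on a rearrangement of its particles. For positive definite, band-limited pair potentials and every endpoint map, we prove that

- the exponential cost of the rearrangement is Brenier's least action;
- the conditioned trajectories concentrate near Brenier's minimizers.

Both statements concern iterated limits, specified in section 3. One is a thermodynamic limit at fixed, sufficiently high density, for $d\ge3$, with a vanishing generic external field. The other is a mean-field limit, for any $d$, with no field. Nothing is assumed about the minimizers or their pressure. The dynamics contains no noise and no incompressibility constraint.

Sections 4–6 contain the proofs. Section 7 derives Brenier's explicit mass-splitting solution, for which the band limit can be dropped in the mean-field regime. Section 8 returns to the modeling question.

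## 2. Three descriptions of a fluid

### 2.1 Brenier's formulation

Let $\Omega=[0,1]^d$, with Lebesgue measure $\mathbf 1_\Omega$, and let $g_*:\Omega\to\Omega$ be a Borel map preserving $\mathbf 1_\Omega$. A *flow* is a probability measure $\gamma$ on continuous paths $\omega:[0,1]\to\Omega$. Write $\pi_t(\omega)=\omega(t)$ and
$$A(\gamma)=\frac12\int\!\!\int_0^1|\dot\omega|^2\,dt\,d\gamma,\qquad 
\operatorname{err}(\gamma)=\operatorname{dist}_2\big((\pi_0,\pi_1)_\sharp\gamma,\ (id,g_*)_\sharp\mathbf 1_\Omega\big),$$
where $\operatorname{dist}_2$ is the quadratic Wasserstein distance. Brenier's problem is
$$A_*=\min\{A(\gamma):\ \operatorname{err}(\gamma)=0,\ \ \pi_{t\sharp}\gamma=\mathbf 1_\Omega\ \forall t\}.\tag{1}$$
The minimum is finite and attained [Bre89, AF09]. Let $\mathcal S$ be the set of minimizers.

We compare flows by $\operatorname{dist}_{H^1}$, the quadratic Wasserstein distance over the Hilbert space $H^1([0,1];\mathbb R^d)$. It controls velocities as well as positions.

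### 2.2 Newton's formulation

**Definition.** *A pair potential is a radial Schwartz function $W:\mathbb R^d\to\mathbb R$ whose Fourier transform $\hat W(\xi)=\int W(x)e^{-i\xi\cdot x}dx$ satisfies $\hat W\ge0$ and $\hat W(0)>0$. It is* band-limited *if $\hat W(\xi)=0$ for $|\xi|\ge1$.*

Band-limited potentials are called *stealthy* in the physics literature [TZS15]. They can be purely repulsive. An example is given by $\nabla W(x)=-x\,h(x)^2$, where $0\ne\hat h\in C_c^\infty(B_{1/2})$ is radial and nonincreasing.

Put $n$ unit masses in $[0,L]^d$, $L\ge1$, at positions $Lx_1,\dots,Lx_n$. Their density is $\varrho=n/L^d$. The walls are mirrors: particles reflect specularly and also interact with all mirror images. Thus
$$U=\frac12\sum_{i,j}\sum_{\sigma}W\big(L(x_i-\sigma x_j)\big),$$
where $\sigma$ runs over the group generated by the reflections in the faces of $\Omega$.

For $k\in\mathbb N_0^d$, let $e_k$ be $\prod_i\cos(\pi k_ix^i)$, normalized in $L^2(\Omega)$. Let $K=\{k\ne0:\hat W(\pi k/L)>0\}$. Poisson summation gives
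$$U=\text{const}+\frac{n\varrho}2|\Phi(x)|^2,\qquad 
\Phi_k(x)=\hat W(\pi k/L)^{1/2}\,\frac1n\sum_je_k(x_j)\quad(k\in K).$$
For band-limited $W$ the set $K$ is finite. In this case we allow the external one-body potential $-\varrho\sum_k z_k\hat W(\pi k/L)^{1/2}e_k$, with $z\in\mathbb R^K$. It replaces $\Phi$ by $\Phi-z$.

We observe the system for a time $\tau$, at temperature $\Theta$, and rescale the time interval to $[0,1]$. Set
$$\varepsilon=\frac{L}{\tau\sqrt\varrho},\qquad\theta=\frac{\Theta\tau^2}{L^2}.$$
Up to a constant, $\varepsilon$ is the Mach number. The parameter $\theta$ compares thermal and macroscopic kinetic energy. Equip $\mathbb R^{dn}$ with the norm $\|v\|^2=\frac1n\sum|v_j|^2$. The rescaled energy per particle and Newton's equations are
$$H(x,v)=\frac12\|v\|^2+\frac1{2\varepsilon^2}|\Phi(x)-z|^2,\qquad 
\ddot x=-\varepsilon^{-2}D\Phi(x)^*(\Phi(x)-z).\tag{2}$$

The function $\Phi$ is even and $2$-periodic in each coordinate. We therefore solve (2) on $\mathbb R^{dn}$, or on $\mathbb T^n$ with $\mathbb T=(\mathbb R/2\mathbb Z)^d$, and fold the paths into $\Omega$ to obtain the reflected motion. Folding preserves the action. The quantities $\operatorname{err}$ and $\operatorname{dist}_{H^1}(\cdot,\mathcal S)$ always refer to the folded flow.

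Let $m$ be the uniform probability measure on $\mathbb T$. The initial data are drawn from the Gibbs measure
$$d\mathbb P=\frac{e^{-nH/\theta}}{Z(n/\theta)}\,dm^{\otimes n}\,dv,\qquad Z(\beta)=\int e^{-\beta H}dm^{\otimes n}dv.$$
A path $x(\cdot)$ of configurations defines the flow $\gamma_x=\frac1n\sum_j\delta_{x_j(\cdot)}$. The event that the particles carry out $g_*$ with accuracy $\delta$ is
$$R_\delta=\{\text{initial data whose solution of (2) has }\operatorname{err}(\gamma_x)<\delta\}.$$

### 2.3 Vlasov's formulation

For $z=0$, the flows $\gamma_x$ are special solutions of the Vlasov equation. In Lagrangian form it reads
$$\ddot\omega=-\nabla p_t(\omega)\quad\gamma\text{-a.e.},\qquad 
p_t=\varepsilon^{-2}\sum_{k\in K}\hat W(\pi k/L)\Big(\int e_k(\omega(t))\,d\gamma\Big)e_k.\tag{3}$$
The energy is defined as in (2), with integrals in place of particle averages.

The interaction kernel is smooth. By Dobrushin's theorem [Do79], every compactly supported law $f_0$ of $(\omega(0),\dot\omega(0))$ determines a unique solution, which depends weakly continuously on $f_0$ as long as the supports stay bounded. In particular, its energy and its error depend continuously on $f_0$.

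## 3. From particles to generalized flows

### 3.1 Terminology; the main theorem

We consider two regimes, with limits taken from left to right.

- **Thermodynamic regime** (for band-limited $W$). First $(\varepsilon,\theta)\to(0,0)$, at arbitrary relative rates; then $z\to0$ through regular values of $\Phi$; then $L\to\infty$ with $n\ge\varrho_0L^d$; then $\delta\to0$.
- **Mean-field regime.** Here $z=0$. First $n\to\infty$; then $\theta\to0$; then $\varepsilon\to0$; then $L\to\infty$; then $\delta\to0$.

The constant $\varrho_0$ depends only on $d$ and is chosen in section 5. The first regime includes every fixed density $\varrho\ge\varrho_0$. By Sard's theorem, almost every $z$ is a regular value.

A statement holds *eventually* if it holds once each parameter is far enough along, with a threshold that may depend on the parameters whose limits come later. We write $Q\to Q_*$ if, for each $\alpha>0$, eventually $|Q-Q_*|<\alpha$.

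**Theorem 3.1.** *Let $W$ be a band-limited pair potential and let $g_*$ be any measure-preserving map of $[0,1]^d$. The following hold in the thermodynamic regime if $d\ge3$, and in the mean-field regime for every $d\ge1$.*

a) *The cost of the rearrangement is Brenier's least action:*
$$-\frac\theta n\log\mathbb P(R_\delta)\to A_*.$$

b) *The conditioned motion approaches Brenier's minimizers: for every $\alpha>0$,*
$$\mathbb P\big(\operatorname{dist}_{H^1}(\gamma_x,\mathcal S)>\alpha\ \big|\ R_\delta\big)\to0.$$

### 3.2 Previous results

Brenier [Bre00] derived smooth Euler solutions from a Hamiltonian particle system with a many-body potential. Han-Kwan and Iacobelli [HI21] and Rosenzweig [Ro23] derived them from Coulomb particles. In these limits there is a single velocity at each point.

Limits with several velocities were obtained for short times, at or very near analytic data, by Grenier [Gr96] and by Griffin-Pickering and Iacobelli [GI18]. The limiting kinetic equation is ill-posed in Sobolev spaces [HN16]. These works concern the initial value problem rather than (1).

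Problem (1) is known to arise from *stochastic* models. It is the small-noise limit of an entropy minimization problem in which incompressibility is imposed [BM20]. In one dimension, Kotowski and Virág [KV22] related it to large deviations of the interchange process. Dauvergne [Da22] proved that random sorting networks converge to the flow in section 7.

Mérigot and Mirebeau [MM16] proved that minimizers of a penalized particle action converge to solutions of (1). Our Lemma 4.1 is a compactness argument of the same kind. Their penalty has the opposite sign to the potential in Hamilton's principle.

The realization of constraints by stiff potentials is due to Rubin and Ungar [RU57], and Ebin [Eb77] applied this idea to incompressibility. Degenerate ground states of band-limited potentials were studied in [Su05, TZS15]. They are equal-weight quadrature rules, or *designs*. For existence of designs with the optimal order of points on spheres and manifolds, see [BRV13, GG21]. What we need is paths of designs with asymptotically sharp length.

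## 4. Why does a cold fluid minimize the action? A simple mechanism

We first show that a trajectory cannot do appreciably better than Brenier's minimizers.

**Lemma 4.1.** *For every $\alpha>0$ there are $b>0$ and a finite set $K_0\subset\mathbb N_0^d\setminus\{0\}$ with the following property. If*
$$A(\gamma)\le A_*+b,\qquad\operatorname{err}(\gamma)\le b,\qquad\Big|\int e_k(\omega(t))\,d\gamma\Big|\le b\quad(k\in K_0,\ t\in[0,1]),$$
*then $A(\gamma)\ge A_*-\alpha$ and $\operatorname{dist}_{H^1}(\gamma,\mathcal S)\le\alpha$.*

**Proof.** Otherwise there are counterexamples $\gamma_i$ on $\Omega$ with $b=1/i$ and $K_0=\{0<|k|\le i\}$. The action bound makes them tight, so a subsequence converges narrowly to some $\gamma$. The cosines span a dense subspace of $C(\Omega)$, so $\gamma$ is admissible in (1). Lower semicontinuity gives $\gamma\in\mathcal S$ and $A(\gamma_i)\to A_*$.

By Skorokhod's theorem, realize these laws by random paths with $\omega_i\to\omega$ uniformly, almost surely. Then $\dot\omega_i\rightharpoonup\dot\omega$ in $L^2$ of probability and time. The norms converge, so the convergence is strong. Hence $\operatorname{dist}_{H^1}(\gamma_i,\gamma)\to0$, a contradiction. ∎

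**Proposition 4.2.** *Let $W$ be a pair potential, and fix one of the regimes. Suppose that for each $E\ge0$, eventually*
$$\frac\theta n\log\mathbb P(H\ge E)\le-E+\delta,\tag{4}$$
*and that eventually*
$$\frac\theta n\log\mathbb P(R_\delta)\ge-A_*-2\delta.\tag{5}$$
*Then* a) *and* b) *of Theorem 3.1 hold.*

**Proof.** Fix $\alpha$ and take $b,K_0$ from Lemma 4.1. Conservation of energy gives
$$A(\gamma_x)\le H,\qquad|\Phi(x(t))|\le|z|+\varepsilon\sqrt{2H}.$$
For large $L$ we have $\hat W(\pi k/L)\ge\hat W(0)/2$ on $K_0$. So eventually the lemma applies to every trajectory in $R_\delta$ with $H\le A_*+b$. Consequently
$$R_\delta\subset\{H\ge A_*-\alpha\},\qquad 
R_\delta\cap\{\operatorname{dist}_{H^1}(\gamma_x,\mathcal S)>\alpha\}\subset\{H\ge A_*+b\}.$$
The first inclusion, (4) and (5) give a). The second bounds the conditional probability in b) by $e^{-n(b-3\delta)/\theta}$. ∎

The main task is (5), which requires exact trajectories with energy close to $A_*$. For band-limited $W$ we find them near geodesics of
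$$M_z=\{x:\Phi(x)=z\}.$$
A configuration $x$ is *regular* if $D\Phi(x)$ is onto. Equivalently, no nonzero $\phi$ in $V=\operatorname{span}\{e_k:k\in K\}$ satisfies $\nabla\phi(x_j)=0$ for all $j$. A *regular geodesic* is a constant-speed geodesic $c:[0,1]\to M_z$ consisting of regular configurations. Its action is $A(\gamma_c)=\frac12\|\dot c(0)\|^2$.

The next lemma is a version of the Rubin–Ungar theorem. We include the proof because we need initial data slightly off $M_z$.

**Lemma 4.3.** *Let $W$ be band-limited, fix $n,L,z$, and let $c$ be a regular geodesic. If solutions of (2) satisfy*
$$\varepsilon\to0,\qquad(x(0),\dot x(0))\to(c(0),\dot c(0)),\qquad\varepsilon^{-1}(\Phi(x(0))-z)\to0,$$
*then $x\to c$ uniformly on $[0,1]$.*

**Proof.** We work up to the exit time from a compact neighbourhood of $c([0,1])$ on which $G=D\Phi D\Phi^*$ is invertible. Put $v=\dot x$, $y=(\Phi(x)-z)/\varepsilon$ and $w=D\Phi\,v$. These are bounded by conservation of energy, and
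$$\dot y=w/\varepsilon,\qquad\dot v=-D\Phi^*y/\varepsilon,\qquad\dot w=D^2\Phi(v,v)-Gy/\varepsilon.$$
Let $N=\frac12(|y|^2+w\cdot G^{-1}w)$ and $h=G^{-1}D^2\Phi(v,v)$. Then $\dot N=w\cdot h+O(N)$ and $|\dot h|\le C(1+|y|/\varepsilon)$. Therefore
$$\Big|\frac d{dt}(N-\varepsilon\,y\cdot h)\Big|\le C(N+\varepsilon).$$
Since $N(0)\to0$, Gronwall's inequality gives $N\to0$ uniformly.

Let $P(x)$ be the orthogonal projection onto $\ker D\Phi(x)$ and put $u=Pv$. We have $v-u=D\Phi^*G^{-1}w\to0$ and $P\dot v=0$. Hence
$$\dot x=u+o(1),\qquad\dot u=(DP(x)u)u+o(1).$$
The pair $(c,\dot c)$ solves this system without the error terms. A second use of Gronwall's inequality gives convergence and rules out an exit before time $1$. ∎

In words, the mechanism is this:

- *Slow motion has too little energy to compress the fluid.*
- *Along a geodesic of ground states, energy and action coincide, and Newton's equations can follow such a geodesic.*
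- *At low temperature, the least energy dominates the Gibbs measure.*

It remains to find regular geodesics with nearly optimal action.

## 5. Flowing through ground states at fixed density

Advecting a ground state by a smooth incompressible flow does not keep it a ground state. We repair it by displacements of order $1/L$. The repair has to be local, so that its velocity is also of order $1/L$.

In this section $W$ is band-limited. On $\mathbb T$ put $\langle x\rangle=1+L\operatorname{dist}(x,0)$. For a small constant $\kappa\le1$, a *matching* for a configuration $a\in\mathbb T^n$ is a random pair $(y,e)\in\mathbb T\times\mathbb R^d$ such that
$$y\sim m,\qquad|e|\le\kappa/L,\qquad y+e\sim\frac1n\sum_j\delta_{a_j}.$$

**Lemma 5.1.** *There are $\kappa,C>0$, depending only on $d$, such that each matching has a corrector $\xi\in C^1(\mathbb T;\mathbb R^d)$, determined by its law, with the following properties.*

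a) *We have $|\xi|\le1/L$, and $(a_j+\xi(a_j))_j$ is a regular configuration in $M_0$.*

b) *Let $(y,e)$ and $(y+s+f,e')$ be matchings on one probability space, with correctors $\xi$ and $\xi'$. Suppose that $s$ is a constant vector and $|f|\le1/L$. Then for every $o\in\mathbb T$,*
$$|\xi'(o+s)-\xi(o)|\le C\operatorname*{ess\,sup}\frac{|f|+|e'-e|}{\langle y-o\rangle}.$$

c) *Along the linear interpolation between the laws of two matchings for the same configuration, $\xi$ is Lipschitz in the supremum norm with constant $C/L$.*

**Proof.** All constants depend only on $d$.

*Step 1: a reproducing kernel.* Let $B_L$ be the space of real trigonometric polynomials on $\mathbb T$ with frequencies $|\pi k|\le L$. It contains $V$. Fix a real even $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on the unit ball, and set
$$\psi(x)=\sum_{k\in\mathbb Z^d}\chi(\pi k/L)e^{i\pi k\cdot x},\qquad\Psi(x)=L^d\langle x\rangle^{-d-2}.$$
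Then $\psi*\phi=\phi$ for $\phi\in B_L$, the convolution being taken with respect to $m$. Poisson summation gives
$$|D^i\psi(x+x')|\le CL^i\Psi(x)\qquad(i\le2,\ |x'|\le2/L).\tag{6}$$
Since $\langle y-o\rangle\le\langle x-y\rangle\langle x-o\rangle$, we also have
$$\int\Psi\,dm\le C,\qquad\int\Psi(x-y)\langle y-o\rangle\,dm(y)\le C\langle x-o\rangle.\tag{7}$$
We use the norms
$$\|\xi\|_*=\sup_x\big(|\xi(x)|+L^{-1}|D\xi(x)|\big),\qquad 
\|\xi\|_o=\sup_x\frac{|\xi(x)|+L^{-1}|D\xi(x)|}{\langle x-o\rangle}.$$

*Step 2: a contraction.* Put $w=e+\xi(y+e)$ and define
$$T\xi(x)=\mathbb E\,I(x,y,e),\qquad I=\psi(x-y)\xi(y)-\int_0^1\psi(x-y-rw)\,w\,dr.$$
By (6) and (7), $\|T0\|_*\le C_0\kappa/L$. We work on the ball $\|\xi\|_*\le2C_0\kappa/L$, and require $(1+2C_0)\kappa\le1$.

The derivative of the last integral with respect to $w$ is $\psi(x-y)\,\mathrm{Id}+O(\kappa\Psi(x-y))$. So if two fields in the ball differ by $\Delta$, their integrands differ by
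$$\psi(x-y)\big(\Delta(y)-\Delta(y+e)\big)+O\big(\kappa\Psi(x-y)|\Delta(y+e)|\big).$$
This is bounded by $C\kappa\Psi(x-y)\|\Delta\|_*$, and also by $C\kappa\Psi(x-y)\langle y-o\rangle\|\Delta\|_o$. The same bounds hold after applying $L^{-1}D_x$. By (7), for small $\kappa$ the map $T$ contracts all these norms by a factor $\frac12$. It therefore preserves the ball. Let $\xi$ be its unique fixed point there.

*Step 3: proof of* a). Integrate $\xi=T\xi$ against $\nabla\phi\,dm$, for $\phi\in B_L$. The first term of $T\xi$ is $\psi*\xi$, and its contribution cancels the left side. What remains is
$$0=\mathbb E\int_0^1\nabla\phi(y+rw)\cdot w\,dr=\frac1n\sum_j\phi(a_j+\xi(a_j))-\int\phi\,dm.$$
Thus the corrected configuration lies in $M_0$.

Every point of $\mathbb T$ is within $C\kappa/L$ of a corrected particle. Moreover, $\nabla\phi=\psi*\nabla\phi$ gives $\|D^2\phi\|_\infty\le CL\|\nabla\phi\|_\infty$. If $\nabla\phi$ vanishes at all corrected particles, it follows that $\|\nabla\phi\|_\infty\le C\kappa\|\nabla\phi\|_\infty$. For small $\kappa$ this forces $\phi$ to be constant, which proves regularity.

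*Step 4: proof of* b) *and* c). By uniqueness, translating a matching translates its corrector. So in b) we may assume $s=0$.

For a fixed $\xi$ in the ball, (6) gives $|D_{y,e}I|\le C\Psi(x-y)$ along the segment from $(y,e)$ to $(y+f,e')$. The same holds for $L^{-1}D_xI$ in place of $I$. Let $M$ be the essential supremum in b), and let $T'$ be the map of the second matching. By (7), $\|T\xi-T'\xi\|_o\le CM$. Hence
$$\|\xi-\xi'\|_o\le CM+\tfrac12\|\xi-\xi'\|_o,$$
which proves b).

Finally, $T\xi$ is linear in the law of the matching and has norm at most $C/L$. The same contraction argument in $\|\cdot\|_*$ gives c). ∎

We also use Shnirelman's approximation theorem [Sh94], in the form given by Ambrosio and Figalli [AF09, section 5].

**Theorem** (Shnirelman; Ambrosio–Figalli). *Let $d\ge3$, let $g_*$ preserve the measure of $[0,1]^d$, and let $\delta>0$. There is a smooth path $(g_t)_{t\in[0,1]}$ of volume-preserving diffeomorphisms of the cube with $g_0=id$, $\|g_1-g_*\|_{L^2}<\delta$ and action less than $A_*+\delta$.*

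**Proposition 5.2.** *Let $d\ge3$. There is $\varrho_0=\varrho_0(d)$ with the following property. Given $g_*$ and $\delta>0$, for all large $L$, all $n\ge\varrho_0L^d$ and all sufficiently small regular values $z$, there is a regular geodesic $c$ in $M_z$ with*
$$\operatorname{err}(\gamma_c)<\delta,\qquad A(\gamma_c)<A_*+\delta.\tag{8}$$

**Proof.** *Step 1: preparation.* Partition $\mathbb T$, up to null sets, into cells $Q_1,\dots,Q_n$ of measure $1/n$ and diameter at most $h=C_dn^{-1/d}$. One may use the images of $n$ equal intervals under the Hilbert curve. Choose $\bar a_j\in Q_j$. The *reference matching* is given by $y+e=\bar a_j$ for $y\in Q_j$, with $|e|\le h$. Set $\varrho_0=(5C_d/\kappa)^d$, so that $5h\le\kappa/L$.

Take $g_t$ from the quoted theorem and extend it to $\mathbb T$ by reflection. Its velocity field $u$ is tangent to the faces of the cube. The extension of $u$ is therefore Lipschitz in space, say with constant $\Lambda$. Divide $[0,1]$ into $N$ equal intervals, with $e^{\Lambda/N}\le2$. Neither $\Lambda$ nor $N$ depends on $L$ or $n$.

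*Step 2: a path in $M_0$.* For each interval we perform three moves, starting from the reference matching. Throughout, the actual particles sit at $a_j+\xi(a_j)$, where $\xi$ is the current corrector.

*Transport.* Move $y$ and all the $a_j$ by the flow of $u$. Then $|e|\le2h$. For nearby times $t<t'$, apply Lemma 5.1 b) with
$$o=a_j(t),\qquad s=a_j(t')-a_j(t),\qquad f=y(t')-y(t)-s.$$
We have $|f|\le2\Lambda(t'-t)\operatorname{dist}(y(t),o)$ and $|e'-e|\le2\Lambda(t'-t)h$. Thus the correction $\xi(a_j)$ has speed at most $C\Lambda/L$.

*Return.* Let $Q_j'$ be the transported cells. The matrix $n\,m(Q_j'\cap Q_i)$ is doubly stochastic. By Birkhoff's theorem there is a permutation $\sigma$ with $Q_j'\cap Q_{\sigma(j)}\neq\emptyset$ for all $j$. Hence $a_j$ is within $3h$ of $\bar a_{\sigma(j)}$. Move it there linearly, keeping $y$ fixed. During this move $|e|\le5h$. By b), with $f=-s$, each actual particle travels a distance at most $C/L$.

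*Reset.* Interpolate the law of the matching linearly back to the reference law. By c), each actual particle again travels at most $C/L$.

We are now back at the reference matching, with the particles relabelled, and can treat the next interval. Concatenation gives a Lipschitz path of regular configurations in $M_0$.

During transport, $|u(t,y+e)-u(t,y)|\le\Lambda/L$. The total length of the path in the norm $\|\cdot\|$ is therefore at most
$$\int_0^1\|u(t)\|_{L^2(m)}\,dt+C(\Lambda+N)/L.$$
Its initial empirical measure is within $C/L$ of $m$. Each particle ends within $C(N+1)e^\Lambda/L$ of the image of its starting point under $g_1$. So for large $L$, its constant-speed parametrization on $[0,1]$ satisfies (8), by the Cauchy–Schwarz inequality.

*Step 3: a geodesic in $M_z$.* Fix $n$ and $L$. The path is a compact set of regular points. Near it, the implicit function theorem gives a smooth $\lambda(x,z)$ with
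$$\Phi\big(x+D\Phi(x)^*\lambda(x,z)\big)=\Phi(x)+z,\qquad\lambda(x,0)=0.$$
For small $z$ this moves the path into $M_z$ and preserves (8). If $z$ is a regular value, $M_z\subset\mathbb T^n$ is a compact smooth manifold. A shortest path with the same endpoints is the required geodesic. ∎

**Proof of Theorem 3.1, thermodynamic regime.** Fix $\delta,L,n,z,c$ as in Proposition 5.2. Put $\nu=|K|$ and $\beta=n/\theta$. Constants may now depend on these fixed data, but not on $\varepsilon\le1$ or $\beta\ge1$.

Since $z$ is a regular value, the set $\{|\Phi-z|<s\}$ has volume at most $Cs^\nu$. For $s\le1$, its part in any fixed neighbourhood of $c(0)$ has volume at least a constant times $s^\nu$. Hence
$$Z(\beta)\le Z(1)\le C\varepsilon^\nu,\qquad Z(\beta)\ge C^{-1}\varepsilon^\nu\beta^{-(\nu+dn)/2}.$$
It follows that
$$\mathbb P(H\ge E)\le e^{-(\beta-1)E}\frac{Z(1)}{Z(\beta)}\le C\beta^{(\nu+dn)/2}e^{-(\beta-1)E},$$
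which gives (4).

By Lemma 4.3 and (8), there is $r>0$ such that, for $\varepsilon<r$, the set
$$\{\|x-c(0)\|<r,\ \ \|v-\dot c(0)\|<r,\ \ |\Phi(x)-z|<r\varepsilon\}$$
lies in $R_\delta\cap\{H<A_*+\delta\}$. Its volume is at least $C^{-1}\varepsilon^\nu$. Thus $\mathbb P(R_\delta)\ge C^{-1}e^{-\beta(A_*+\delta)}$, which gives (5). Proposition 4.2 completes the proof. ∎

## 6. The mean-field regime

We first reduce this regime to the existence of a single Vlasov solution.

**Lemma 6.1.** *Let $W$ be any pair potential. Suppose that for each $\delta>0$, all large $L$ and all sufficiently small $\varepsilon$, equation (3) has a solution with compactly supported initial law, error less than $\delta$ and energy less than $A_*+\delta$. Then* a) *and* b) *of Theorem 3.1 hold in the mean-field regime.*

**Proof.** Under $m^{\otimes n}$, the mean of $\Phi_k^2$ is $\hat W(\pi k/L)/n$. Jensen's inequality therefore gives
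$$(2\pi\theta)^{dn/2}\exp\Big(-\frac1{2\theta\varepsilon^2}\sum_{k\in K}\hat W(\pi k/L)\Big)\le Z(n/\theta)\le(2\pi\theta)^{dn/2}.$$
Since $\mathbb P(H\ge E)\le e^{-(n/\theta-n)E}Z(n)/Z(n/\theta)$ for $\theta\le1$, we get
$$\limsup_{n\to\infty}\frac\theta n\log\mathbb P(H\ge E)\le-(1-\theta)E+\frac d2\,\theta\log\frac1\theta.$$
This gives (4).

Choose $n$-point empirical measures in the support of the given initial law which converge to that law. By the continuity stated in section 2.3, there is $r\in(0,1)$, independent of $n$ and $\theta$, with the following property. For large $n$, changing each phase coordinate by less than $r$ yields data in $R_\delta\cap\{H<A_*+\delta\}$. Thus, for $2\pi\theta\le1$,
$$\mathbb P(R_\delta)\ge r^{2dn}e^{-n(A_*+\delta)/\theta}.$$
This gives (5), and Proposition 4.2 applies. ∎

Without an external field, the set $M_0$ can have singular points, and Lemma 4.3 says nothing about paths through them. We show that shortest paths avoid these points when a small fraction of the particles have diffuse endpoints.

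**Proposition 6.2.** *Let $W$ be band-limited and $d\ge1$. Fix $g_*$, $\delta>0$ and $L$ with $K\ne\emptyset$. For all large $n$ there is a regular geodesic in $M_0$ satisfying (8).*

**Proof.** All paths in this proof take values in $\mathbb R^d$.

*Step 1: diffuse endpoints.* Take a flow in $\mathcal S$ and multiply its coordinates by independent random signs. Mix it, with a small positive weight, with the law of $t\mapsto y+tv$, where $y,v$ are independent and uniform on $[-1,1]^d$. We obtain a flow $\gamma_0$ with
$$\operatorname{err}(\gamma_0)<\delta,\qquad A(\gamma_0)<A_*+\delta,$$
whose marginals on $\mathbb T$ all equal $m$. Its endpoint law $\eta$ on $\mathbb R^{2d}$ has compact support and is not concentrated on a Lebesgue null set.

Let $\Gamma$ be the set of finite-action flows with endpoint law $\eta$. For any flow put $\sigma_\gamma(t)=\big(\int e_k(\omega(t))\,d\gamma\big)_{k\in K}$. For $\sigma\in H_0^1([0,1];\mathbb R^K)$ define
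$$J(\sigma)=\inf\{A(\gamma):\gamma\in\Gamma,\ \sigma_\gamma=\sigma\}.$$
This function is convex and nonnegative. By tightness and lower semicontinuity, $J(0)$ is attained. Also $J(0)\le A(\gamma_0)$.

*Step 2: a multiplier.* The map
$$V\ni q\mapsto\Big(\int e_k(y+\nabla q(y))\,dm\Big)_{k\in K}$$
vanishes at $0$ and has derivative $\operatorname{diag}(\pi^2|k|^2)$ there. Let $Q$ be its smooth local inverse. For small $\sigma\in H_0^1$, put $q_t=Q(\sigma(t))$ and replace each path of $\gamma_0$ by $\omega+\nabla q_t(\omega)$. This produces a competitor for $J(\sigma)$ with bounded action.

So $J$ is bounded near $0$, and has a subgradient at $0$. That is, for some $\lambda\in L^2([0,1];\mathbb R^K)$,
$$J(\sigma)\ge J(0)+\int_0^1\lambda\cdot\dot\sigma\,dt\qquad\text{for all }\sigma\in H_0^1.$$
Put $\ell_t=\sum_k\lambda_k(t)e_k$. Every minimizer $\gamma$ for $J(0)$ then minimizes
$$\int\!\!\int_0^1\Big(\tfrac12|\dot\omega|^2-\nabla\ell_t(\omega)\cdot\dot\omega\Big)dt\,d\gamma$$
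over all of $\Gamma$.

*Step 3: minimizers are nondegenerate.* Vary the paths by $s\mathbf 1_B(\omega)\zeta$, where $B$ is a Borel set of paths and $\zeta$ runs through a countable $C^1$-dense set of test functions. We find that $\gamma$-almost every path, together with $\xi=\dot\omega-\nabla\ell_t(\omega)$, solves
$$\dot\omega=\xi+\nabla\ell_t(\omega),\qquad\dot\xi=-D^2\ell_t(\omega)\big(\xi+\nabla\ell_t(\omega)\big).$$
The right side and its derivative in $(\omega,\xi)$ are bounded by $C(1+|\lambda(t)|^2)(1+|\xi|)$. The time factor is integrable. So for each $t$, the pair $(\omega(0),\omega(1))$ is a locally Lipschitz function of $(\omega(t),\xi(t))\in\mathbb R^{2d}$.

Such functions preserve null sets. By the choice of $\eta$, the law of $\omega(t)$ cannot be concentrated on a null set. The critical set of a nonconstant trigonometric polynomial is null. Hence every minimizer satisfies
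$$\int|\nabla\phi(\omega(t))|^2d\gamma>0\qquad(t\in[0,1],\ 0\ne\phi\in V).\tag{9}$$

*Step 4: particle paths in $M_0$.* Fix a minimizer $\gamma$. By the law of large numbers, there are empirical measures $\gamma_n$ of $n$ paths converging to $\gamma$ in $\operatorname{dist}_{H^1}$. Then $\sigma_{\gamma_n}\to0$ in $H^1$. Consider the equations
$$\int e_k\big(\omega(t)+\nabla q(\omega(t))\big)\,d\gamma_n=0\qquad(k\in K)$$
for $q\in V$. Their derivative at $q=0$ is the Gram matrix of the $\nabla e_k$ under $\pi_{t\sharp}\gamma_n$. By (9) and compactness of $[0,1]$, it is uniformly positive definite for large $n$. The second derivatives are uniformly bounded.

The implicit function theorem gives solutions $q_t^n$ with
$$|q^n_t|\le C|\sigma_{\gamma_n}(t)|,\qquad|\dot q_t^n|\le C\Big(|\dot\sigma_{\gamma_n}(t)|+|q_t^n|\int|\dot\omega(t)|\,d\gamma_n\Big).$$
Thus $q^n\to0$ in $H^1$. The corrected particles form a path in $M_0$ whose action tends to $J(0)$ and whose endpoint law tends to $\eta$.

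*Step 5: shortest paths are regular.* Let $c_n$ be a constant-speed shortest path in the closed set $M_0\subset\mathbb R^{dn}$ with the same endpoints. It exists by the Arzelà–Ascoli theorem. The flows $\gamma_{c_n}$ are tight. Every limit point lies in $\Gamma$, has $\sigma_\gamma=0$ and has action at most $J(0)$. So it is a minimizer.

Suppose that $c_n(t_n)$ is singular for infinitely many $n$. There are then unit vectors $\phi_n\in V$ with $\int|\nabla\phi_n(\omega(t_n))|^2d\gamma_{c_n}=0$. Passing to limits of $t_n$, $\phi_n$ and $\gamma_{c_n}$ contradicts (9). Hence, for large $n$, the path $c_n$ is a regular geodesic, and it satisfies (8). ∎

**Proof of Theorem 3.1, mean-field regime.** Fix one geodesic $c$ from Proposition 6.2, and solve (2) with initial data $(c(0),\dot c(0))$. The energy is exactly $A(\gamma_c)$. By Lemma 4.3, the error is less than $\delta$ for small $\varepsilon$. The associated empirical flow solves (3), so Lemma 6.1 applies. ∎

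This also gives a purely mesoscopic statement. For band-limited $W$, the least energy of a Vlasov solution with error less than $\delta$ tends to $A_*$ as $\varepsilon\to0$, then $L\to\infty$, then $\delta\to0$. The upper bound was just proved, and the lower bound follows from Lemma 4.1 as in Proposition 4.2. By continuity in $f_0$, smooth initial densities give the same infimum.

## 7. Example: turning the fluid upside down

Let $g_*(x)=(1-x^1,x^2,\dots,x^d)$. In Brenier's solution $\gamma_B$ [Bre89], the last $d-1$ coordinates are at rest, uniform, and independent of the first. The first coordinate follows
$$\omega^1(t)=\tfrac12+(x-\tfrac12)\cos\pi t+\tfrac v\pi\sin\pi t,\tag{10}$$
where $(x,v)\in[0,1]\times\mathbb R$ has the density
$$f_B(x,v)=\frac1\pi\big(\pi^2x(1-x)-v^2\big)_+^{-1/2}.\tag{11}$$
Here $s_+^{-1/2}$ means $0$ for $s\le0$. At each point the velocity has an arcsine law.

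**Theorem 7.1.** *For this map, $A_*=\pi^2/24$ and $\mathcal S=\{\gamma_B\}$. Conclusions* a) *and* b) *of Theorem 3.1 hold*

- *in the thermodynamic regime, for $d\ge3$ and band-limited $W$;*
- *in the mean-field regime, for $d\ge1$ and every pair potential, for instance $W(x)=e^{-|x|^2}$.*

In particular, the empirical distribution of $(x_j^1(t),\dot x_j^1(t))$ converges to (11) in conditional probability, with $\operatorname{dist}_2$ measured in $L^2$ in time. Before conditioning, the velocities are exactly Maxwellian.

**Proof.** *Step 1: the minimizer.* We recall the known argument. Put $p_0(x)=-\frac{\pi^2}2x(1-x)$. The density (11) is a function of $\frac12v^2+p_0$, so it is stationary under (10). Its velocity integral is $1$, so $\gamma_B$ is admissible.

For any admissible flow, $\omega^1-\frac12$ is antiperiodic. Wirtinger's inequality gives
$$A\ge\frac{\pi^2}2\int_0^1(x-\tfrac12)^2dx=\frac{\pi^2}{24},$$
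with equality exactly when (10) holds and the other coordinates are constant. In that case, condition on the other coordinates. Incompressibility prescribes all one-dimensional projections of the law of $(x,v)$. The Cramér–Wold theorem gives uniqueness. The thermodynamic assertion now follows from Theorem 3.1.

*Step 2: a trigonometric pressure.* Write $p_0=-\Pi_0(\sin^2\pi x)$. The derivative $\Pi_0'$ is continuous, integrable and bounded away from zero on $(0,1]$. Truncate it from above and approximate it uniformly by positive polynomials. This gives functions
$$p=-\Pi(\sin^2\pi x),\qquad\Pi\text{ a polynomial},\quad\Pi(0)=0,\quad\Pi'>0\text{ on }[0,1],$$
which converge to $p_0$ uniformly and in $C^1_{\rm loc}(0,1)$.

Fix such a $p=\sum_kp_ke_k$, and take $L$ so large that its nonzero frequencies belong to $K$. Up to a constant, $p$ is generated through (3) by the density
$$\rho=1+\varepsilon^2\sum_{k\ne0}\frac{p_k}{\hat W(\pi k/L)}\,e_k,$$
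where the sum runs over the frequencies of $p$. This is again a polynomial in $\sin^2\pi x$. Since $\Pi'>0$, we can write $\rho=1+\varepsilon^2F(a)$, where $a=-2p$ and $F$ is smooth on $[0,\max a]$.

*Step 3: a stationary Vlasov solution.* We use Abel inversion, as in [BGK57]. Set
$$f_\varepsilon=\frac{1+\varepsilon^2F(0)}\pi(a-v^2)_+^{-1/2}+\frac{\varepsilon^2}\pi\int_0^{\max a}F'(r)\,(a-r-v^2)_+^{-1/2}dr.$$
Its velocity integral is $\rho$. The second term is bounded by $C\varepsilon^2(a-v^2)_+^{1/2}$, so $f_\varepsilon\ge0$ for small $\varepsilon$. It depends only on $\frac12v^2+p$. With the other coordinates uniform and at rest, it therefore defines a stationary solution of (3).

As $\varepsilon\to0$, the potential energy is $O(\varepsilon^2)$ and $f_\varepsilon\to\frac1\pi(-2p-v^2)_+^{-1/2}$ in $L^1$. As $p\to p_0$, this density converges to $f_B$ in $L^1$, by Scheffé's lemma. The supports stay bounded, so the energy tends to $\pi^2/24$.

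Each trajectory (10) with $v^2<-2p_0(x)$ stays in a compact subset of $(0,1)$. It is thus the uniform limit of the trajectories for $p$ with the same initial data. Hence the error tends to zero. Given $\delta$, choose first $p$, then $L$, then $\varepsilon$, and apply Lemma 6.1. ∎

## 8. Is mass splitting physical?

In the models studied here it is. Every molecule follows one Newtonian trajectory, but a macroscopic fluid element contains many molecules, and they need not travel together. If the fluid is observed to have turned over, then with conditional probability tending to one they have spread out according to (11). More generally, whenever (1) has a unique solution, that solution is the limiting history of the conditioned fluid.

The scope of this conclusion is limited in three ways. First, it concerns rare fluctuations in iterated limits, without rates. It does not describe the typical evolution of a fluid at room temperature. Second, for general endpoint maps we use the band limit, and at fixed density we also use a generic field and $d\ge3$. We do not know whether these assumptions can be removed. Third, when (1) has several solutions, we have not determined which of them the Gibbs measure selects.
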